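# Limits of Deterministic Fixed-Step Methods for Polyak–Łojasiewicz Functions with a Gradient Aiming Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $L$-smooth, $\mu$-Polyak–Łojasiewicz functions satisfying an aiming condition with constant $a$, Hermant showed that Nesterov's method with *random* coefficients has a convergence rate of order $a\kappa^{-3/4}$, where $\kappa=L/\mu$. We study methods that combine gradients linearly with *deterministic* coefficients fixed in advance, with any memory and any schedule. For fixed $a\in(0,1)$ and large $\kappa$, we prove that their dimension-free rate is at most of order $\kappa^{-\nu(a)}$, where $\nu(a)=\pi/(\pi+2\arcsin a)$. Within this family, Hermant's rate is therefore unattainable when $a<1/2$, and gradient descent is optimal up to a factor $\kappa^{o(1)}$ when $a\to0$. On a subclass of sector-bounded functions, the exponent $\nu(a)$ is exact, whereas random coefficients achieve the exponent $1/2$.

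## 1 Introduction

The Polyak–Łojasiewicz (PL) inequality
$$\|\nabla f(x)\|^2\ge 2\mu\,(f(x)-f^*)$$
gives gradient descent a linear rate $1/\kappa=\mu/L$ on $L$-smooth functions, without convexity [1]. No deterministic first-order algorithm improves the order of this rate [2]. To explain when momentum helps, Hermant [3] adds the *aiming condition*
$$\langle\nabla f(x),x-x^*\rangle\ge a\,\|\nabla f(x)\|\,\|x-x^*\|. \tag{1}$$
Suppose that $\frac{\mu_0}{2}\|x-x^*\|^2\le f(x)-f^*\le\frac{L_0}{2}\|x-x^*\|^2$. Theorem 5.3 of [3] then gives Nesterov's method a rate of order $a(\mu_0/L_0)^{1/4}\kappa^{-1/2}$. The pair $(\mu_0,L_0)=(\mu,L)$ is always admissible and yields $a\kappa^{-3/4}$, which beats gradient descent once $a\gg\kappa^{-1/4}$.

This guarantee is probabilistic, because the momentum coefficients are drawn from a Poisson clock. The comparison with gradient descent in [3] sets this difference aside. One might hope to remove it with a better schedule or a longer memory, especially when $a$ is a constant and every gradient points well toward $x^*$. We show that this is impossible for $a<1/2$.

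### 1.1 Contributions

Our results concern deterministic *fixed-step* methods (Section 2.1) and guarantees that are uniform in the dimension. They involve the exponent
$$\nu(a)=\frac{\pi}{\pi+2\arcsin a}\in(\tfrac12,1),\qquad a\in(0,1).$$

**(1.)** For fixed $a$ and large $\kappa$, no such method has a rate better than $C_a\kappa^{-\nu(a)}$ on smooth PL functions satisfying (1) (Section 3). For $a<1/2$, this is polynomially worse than the rate of [3]. If $a\to0$, however slowly, no such method improves on gradient descent by a fixed power of $\kappa$.

**(2.)** The proof shows that a guarantee on these functions controls the residual polynomial of the method at *complex* curvatures (Section 4). The argument needs no stationarity, sign or size assumption on the coefficients.

**(3.)** The lower bound already holds on a subclass of sector-bounded functions, where a fractional momentum method matches it (Section 5). Random coefficients achieve the exponent $1/2$ on this subclass, so they are polynomially faster there for every fixed $a\in(0,1)$.

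### 1.2 Related Work on Lower Bounds and Random Coefficients

The continuized method is due to Even et al. [4], and Wang and Wibisono [5] analyzed it under strong quasar-convexity. The deterministic guarantees of [6] and [7] for that class use, respectively, a line search and an additional lower bound on the curvature.

The closest lower bound we know is that of Arjevani and Shamir [8]. They test methods with prescribed coefficients on isotropic quadratics, which satisfy (1) with $a=1$, and obtain the exponent $1/2$. We follow their reduction to polynomials and improve the exponent for every $a<1$ in the present class.

Rotating trajectories give lower bounds for specific constant-parameter methods on strongly convex functions [9, 10, 11]. Arbitrary schedules for the heavy ball method on convex functions are treated in [12]. Complex spectra also govern acceleration in games [13], where the vector field need not be a gradient. Here it must be one, which is the main difficulty.

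We use the Gram matrices of performance estimation [14, 15], the construction of potentials from cycle inequalities [16], and Bernard's symmetric form of Lasry–Lions regularization [17, 18]. Our upper bound is an instance of the circle criterion [19], whose use in optimization is developed in [20].

## 2 Background

Throughout, $a\in(0,1)$, $\theta=\arccos a$ and $\nu=\nu(a)$, so that $\nu(\pi-\theta)=\pi/2$. Objective functions are $C^1$ on some $\mathbb R^d$ and have a unique minimizer $x^*$. Constants $C_a$ depend only on $a$ and may change from line to line. We write $\log^+=\max(\log,0)$.

### 2.1 Algorithms

**Definition 2.1.** A *fixed-step method* with horizon $N$ is an array of real numbers $(h_{k,i})_{0\le i<k\le N}$. It computes
$$x_k=x_0-\sum_{i<k}h_{k,i}\nabla f(x_i),\qquad 1\le k\le N, \tag{FS}$$
and returns $x_N$. The array may depend on $N,a,\mu,L$, but not on the oracle's answers.

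This covers gradient descent, the heavy ball method and Nesterov's method, started at rest, with arbitrary deterministic parameter sequences. It also covers scheduled restarts and averaged outputs. The continuized method is a fixed-step method whose array is drawn at random, independently of $f$.

**Definition 2.2.** A number $\Lambda$ is a *deterministic rate* on a class if there are a constant $K$ and, for every $N$, a fixed-step method such that
$$f(x_N)-f^*\le Ke^{-\Lambda N}(f(x_0)-f^*)$$
for every $f$ in the class, in every dimension, and every $x_0$. The constant $K$ may depend arbitrarily on $a,\mu,L$.

### 2.2 Function Classes

**Definition 2.3.** The class $\mathcal F$ consists of the $\mu$-PL functions that satisfy (1) and have an $L$-Lipschitz gradient.

Only a one-sided smoothness inequality is required in [3], so lower bounds on $\mathcal F$ apply to the class considered there.

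**Definition 2.4.** Let $\ell_-=8\mu/a^4$. The class $\mathcal S$ consists of the functions with an $L$-Lipschitz gradient such that, for some *level* $\ell\in[\ell_-,L]$,
$$\|\nabla f(x)-\ell(x-x^*)\|\le \ell\sin\theta\,\|x-x^*\|\quad\text{for all }x. \tag{2}$$

We say that $f$ is $(\rho,\mu')$-strongly quasar-convex if
$$\langle\nabla f(x),x-x^*\rangle\ge\rho\Big(f(x)-f^*+\frac{\mu'}2\|x-x^*\|^2\Big)\quad\text{for all }x.$$

**Lemma 2.5.** *We have $\mathcal S\subset\mathcal F$. A function in $\mathcal S$ with level $\ell$ is $(a^2/4,\,2\ell_-)$-strongly quasar-convex and satisfies*
$$\frac{a^2\ell}{4}\|x-x^*\|^2\le f(x)-f^*\le \ell\|x-x^*\|^2. \tag{3}$$

*Proof.* Take $x^*=0$ and $f^*=0$, and let $g=\nabla f(x)$. Squaring (2) gives
$$2\ell\langle g,x\rangle\ge\|g\|^2+a^2\ell^2\|x\|^2\ge2a\ell\|g\|\|x\|,$$
which is (1). Since $1-\sin\theta\ge a^2/2$, we also have $\frac{a^2\ell}2\|x\|^2\le\langle g,x\rangle\le2\ell\|x\|^2$. Integration along rays gives (3). Hence $\|g\|^2\ge a^4\ell^2\|x\|^2/4\ge2\mu f(x)$ and $\langle g,x\rangle\ge\frac{a^2}4(f(x)+\ell_-\|x\|^2)$. ∎

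**Rates with random coefficients.** Let $f$ be $L$-smooth and $(\rho,\mu')$-strongly quasar-convex, and let $c_0>1$. By [5, Corollary 2], the continuized method tuned with $(\rho,\mu',L)$ satisfies
$$f(x_N)-f^*\le c_0\Big(f(x_0)-f^*+\frac{\mu'}2\|x_0-x^*\|^2\Big)\exp\Big(-\frac\rho2\sqrt{\frac{\mu'}L}\,N\Big)$$
with probability at least $1-4/N-1/c_0$. On $\mathcal F$, the proof of [3, Lemma 4.3] allows $(\rho,\mu')=(a\kappa^{-1/2},\sqrt{\mu L})$, which gives the rate $\frac a2\kappa^{-3/4}$. On $\mathcal S$, Lemma 2.5 gives the rate $\frac12\kappa^{-1/2}$ without knowledge of the level.

## 3 A Lower Bound under the Aiming Condition

**Theorem 3.1.** *For every $a\in(0,1)$ there is $C_a>0$ such that the following holds whenever $\kappa\ge C_a$. For every $N\ge1$ and every fixed-step method with horizon $N$:*

*(i) There are $f\in\mathcal S$ on $\mathbb R^{N+1}$ and $x_0\ne x^*$ such that*
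$$f(x_N)-f^*\ \ge\ \frac{a^2}{4}\exp\big(-C_a\,\kappa^{-\nu(a)}N\big)\,(f(x_0)-f^*).$$

*(ii) The same inequality holds for some $f\in\mathcal F$ on $\mathbb R^{N+1}$ whose best quadratic growth constants are exactly $\mu_0=\mu$ and $L_0=L$.*

The proof is in Appendix B.2. Statement (ii) shows that the bound persists when the method is told the exact values of $\mu_0$ and $L_0$, as in [3].

**Corollary 3.2.** *Let $\kappa\to\infty$.*

*(i) For fixed $a<1/2$, every deterministic rate on $\mathcal F$ is $O(\kappa^{-\nu(a)})$, and $\nu(a)>3/4$.*

*(ii) If $a=a(\kappa)\to0$, the supremum of the deterministic rates on $\mathcal F$ is $\kappa^{-1+o(1)}$.*

*Proof.* Letting $N\to\infty$ in Theorem 3.1 gives $\Lambda\le C_a\kappa^{-\nu(a)}$. The function $\nu$ is decreasing and $\nu(1/2)=3/4$, which proves (i). The class $\mathcal F$ grows as $a$ decreases. In (ii) we therefore have $\Lambda\le C_{a'}\kappa^{-\nu(a')}$ eventually, for each fixed $a'\in(0,1)$. Now let $a'\to0$, and recall that gradient descent has rate $1/\kappa$. ∎

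**Comparison of convergence rates.** Table 1 collects the results. For $a=1/\log\kappa$, the acceleration threshold of [3] holds with a wide margin, and the continuized method has rate $\kappa^{-3/4+o(1)}$. Deterministic fixed-step methods remain at $\kappa^{-1+o(1)}$. The gap is also substantial for constant $a$: for example, $\nu(0.1)\approx0.94$.

| Class | Gradient descent | Continuized Nesterov | Best deterministic fixed-step rate |
|---|---|---|---|
| $\mathcal F$, $a$ fixed | $\kappa^{-1}$ | $\kappa^{-3/4}$ | between $\kappa^{-1}$ and $\kappa^{-\nu(a)}$ |
| $\mathcal F$, $a\to0$ | $\kappa^{-1}$ | $a\kappa^{-3/4}$ | $\kappa^{-1+o(1)}$ |
| $\mathcal S$, $a$ fixed | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $\kappa^{-\nu(a)}$ |

*Table 1: Rates as $\kappa\to\infty$, up to constants that may depend on $a$ when $a$ is fixed. The continuized guarantees are probabilistic.*

Theorem 3.1 also applies to each realization of the Poisson clock. For $a<1/2$ and large $\kappa$, no realization attains the accelerated rate uniformly over $\mathcal F$.

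## 4 Complex Curvatures as the Source of the Obstruction

Given a fixed-step method, define polynomials by $p_0=1$ and
$$p_k(z)=1-z\sum_{i<k}h_{k,i}\,p_i(z).$$
Its *residual polynomial* is $p=p_N$. It has degree at most $N$ and satisfies $p(0)=1$. On $\frac\ell2\|x\|^2$, the method returns $p(\ell)x_0$.

Let $\mathcal S_0$ be the set of $f\in\mathcal S$ on $\mathbb R^{N+1}$ with $x^*=0$, $f^*=0$ and $\nabla f(x)=\ell x$ outside some ball, where $\ell$ is a level of $f$. For $\varepsilon>0$, consider the guarantee
$$\|x_N\|<\varepsilon\|x_0\|\qquad\text{for all }f\in\mathcal S_0\text{ and all }x_0\neq0. \tag{H}$$

**Proposition 4.1.** *Assume (H). Let $0<\delta\le1/8$ and $\ell_-\le\ell\le\delta L/8$. Then, for every complex $z$ with $|z-\ell|\le(1-4\delta)\,\ell\sin\theta$,*
$$|p(z)|\le\varepsilon\exp\Big(\frac{384}{\delta^3}\,\frac{\ell}{L}\,N\Big).$$

The proof is in Appendix B.1.

**Interpretation.** On $\mathbb C\simeq\mathbb R^2$, the field $x\mapsto zx$ satisfies (2) when $|z-\ell|\le\ell\sin\theta$, but it is not a gradient unless $z$ is real. Detecting this from samples requires a cycle of roughly $L/\ell$ queries or more. This is the phenomenon behind Asplund's observation that small rotations satisfy all short cyclic monotonicity inequalities [21].

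A general method may contain such cycles, so we cannot simply interpolate the field. We show instead that all cycles together affect only $O(N\ell/L)$ directions of a dual certificate, for fixed $\delta$. This accounts for the exponential factor.

As $\ell$ varies, the discs fill out a wedge of half-angle $\theta$. Outside this wedge, a positive harmonic function vanishing on its sides grows like $r^{\pi/(2(\pi-\theta))}=r^{\nu}$ near the tip. This is the exponent in Theorem 3.1.

## 5 A Matching Rate for Sector-Bounded Functions

Set
$$b=\frac2\pi\arcsin a=\frac1\nu-1,\qquad \eta=(768\kappa)^{-\nu},\qquad \gamma=\frac1{256L}.$$
Define weights $c_j$ by
$$c(\zeta)=(2-\zeta)(1+\eta-\zeta)^{-b}=\sum_{j\ge0}c_j\zeta^j,$$
and consider the fractional momentum method
$$x_{k+1}=x_k-\gamma\sum_{j=0}^kc_j\nabla f(x_{k-j}). \tag{FM}$$

**Theorem 5.1.** *Let $a\in(0,1)$, $\kappa\ge8/a^4$ and $r=b\eta/6$. For every $f\in\mathcal S$ and every $N$, the method (FM) satisfies*
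$$\|x_N-x^*\|\le\frac{128\,\kappa}{\sin\theta}\,(N+1)(1+r)^{-N}\|x_0-x^*\|.$$

The proof is in Appendix C. By (3) and $r<2\log(1+r)$, the number $r$ is a deterministic rate on $\mathcal S$. Together with Theorem 3.1, this shows that the best deterministic rate on $\mathcal S$ has exact order $\kappa^{-\nu(a)}$ for fixed $a$. Every exponent strictly between $1/2$ and $1$ thus occurs as an optimal one.

### 5.1 Discussion

The restriction to prescribed coefficients is essential. By (2), a gradient step of size $1/\ell$ contracts the distance to $x^*$ by $\sin\theta$. Moreover, $\|\nabla f(x)\|^2/(f(x)-f^*)$ reveals $\ell$ up to a factor depending on $a$. Theorem 3.1 does not cover line searches, normalized steps or an adaptive choice of the output. Its hard function depends on the method and the horizon.

For fixed $a$, we do not determine the optimal deterministic exponent on the whole class $\mathcal F$. It lies in $[\nu(a),1]$. In particular, whether the rate $\kappa^{-3/4}$ is attainable for $a\ge1/2$ remains open.

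## Appendix A: Technical Lemmas

Fix $0<\tau\le\delta\le1/8$. A *loop* $C$ consists of:

- distinct indices $k_1,\dots,k_m\in\{0,\dots,N-1\}$, with $m\ge1$;
- a circle $\mathbb T$ cut into consecutive arcs $I_1,J_1,\dots,I_m,J_m$, with $|I_i|=\tau$ and arbitrary lengths $|J_i|>0$.

Let $t_i$ be the midpoint of $I_i$, and let $J=\bigcup_iJ_i$. For $y\in H^1(\mathbb T;\mathbb R^d)$ and an arc $\Gamma\subset\mathbb T$, put
$$\mathcal E_\Gamma(y)=\delta\int_\Gamma\|y'\|^2+\int_{\Gamma\cap J}\|y\|^2.$$
For families $x=(x_k)_{k<N}$ and $\psi=(\psi_k)_{k<N}$ in $\mathbb R^d$, define
$$S_C(x)=\min\{\mathcal E_{\mathbb T}(y):\ y(t_i)=x_{k_i}\text{ for all }i\},$$
$$V_C(\psi)=\min_{e\in\mathbb R^d}\Big\{\tau\sum_i\|\psi_{k_i}-e\|^2+|J|\,\|e\|^2\Big\}.$$
For $d=1$ these are positive semidefinite quadratic forms on $\mathbb R^N$. In general they are the sums of those forms over the $d$ coordinates.

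**Lemma A.1 (Interpolation).** *Suppose that $V_C(\psi)\le(1-\delta)S_C(x)$ for every loop $C$. Then there is $\phi\in C^1(\mathbb R^d)$ whose gradient is compactly supported, is $(4/\tau)$-Lipschitz, and satisfies*
$$\nabla\phi(x_k)=\psi_k\quad(k<N),\qquad\|\nabla\phi(y)\|\le\frac{\|y\|}{1-\tau}\quad(y\in\mathbb R^d).$$

*Proof.* **Step 1 (closed curves).** Fix a loop and let $\Psi=\sum_i\psi_{k_i}\mathbf 1_{I_i}$. For any closed curve $y$ and any constant vector $e$,
$$2\int\langle\Psi,y'\rangle=2\int\langle\Psi-e,y'\rangle\ge-(1-\delta)\int\|y'\|^2-\frac1{1-\delta}\int\|\Psi-e\|^2.$$
If $y(t_i)=x_{k_i}$ for all $i$, optimizing over $e$ gives
$$\int_{\mathbb T}\|y'\|^2+\int_J\|y\|^2+2\int_{\mathbb T}\langle\Psi,y'\rangle\ \ge\ S_C(x)-\frac{V_C(\psi)}{1-\delta}\ \ge\ 0. \tag{4}$$

**Step 2 (function values).** Let $\Delta(y,z)$ be the infimum of $\frac12\int_0^T(\|g'\|^2+\|g\|^2)$ over all $T>0$ and all $H^1$ paths $g$ from $y$ to $z$. It is symmetric and satisfies the triangle inequality. Moreover,
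$$\tfrac12\big|\|y\|^2-\|z\|^2\big|\le\Delta(y,z)\le\max(\|y\|,\|z\|)\,\|y-z\|. \tag{5}$$
The left bound follows from $|\langle g,g'\rangle|\le\frac12(\|g'\|^2+\|g\|^2)$. The right bound uses the segment with an optimized duration. Define the finite costs
$$w_{kj}=\inf_{y,z}\Big\{\langle\psi_k,y-x_k\rangle+\frac{\|y-x_k\|^2}\tau+\Delta(y,z)+\langle\psi_j,x_j-z\rangle+\frac{\|x_j-z\|^2}\tau\Big\}.$$

Take distinct indices $k_1,\dots,k_m$, set $k_{m+1}=k_1$, and choose any points $y_i,z_i$. For each $i$, move affinely from $x_{k_i}$ to $y_i$ in time $\tau/2$, follow any path to $z_i$, and move affinely to $x_{k_{i+1}}$ in time $\tau/2$. This defines a closed curve on a loop. Applying (4) and taking infima gives $\sum_iw_{k_ik_{i+1}}\ge0$.

The costs therefore have no negative cycle. Let $v_j$ be the least cost of a possibly empty walk ending at $j$. Then $v_j-v_k\le w_{kj}$ for all $j,k$. With
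$$q_k^\pm(y)=v_k+\langle\psi_k,y-x_k\rangle\pm\|y-x_k\|^2/\tau,$$
this says that $q_j^-(z)\le q_k^+(y)+\Delta(y,z)$ for all $j,k,y,z$. Put $B=\max_k\sup q_k^-$ and
$$u(z)=\min\Big\{B,\ \min_k\inf_y\big[q_k^+(y)+\Delta(y,z)\big]\Big\}.$$
Then $q_k^-\le u\le q_k^+$ for every $k$, and $|u(y)-u(z)|\le\Delta(y,z)$. By (5), $u$ is locally Lipschitz with $\|\nabla u(y)\|\le\|y\|$ almost everywhere. It is bounded. By (5) and the coercivity of the $q_k^+$, it equals $B$ outside a ball.

**Step 3 (regularization).** Following [17, 18], let
$$T_su(z)=\min_y\Big\{u(y)+\frac{\|z-y\|^2}{2s}\Big\},\qquad\check T_su=-T_s(-u),\qquad \phi=\check T_{\tau/4}\,T_{\tau/2}\,\check T_{\tau/4}\,u.$$
These operators preserve order. They also preserve the property of being bounded and constant outside a ball, because optimal points $y$ stay within a bounded distance of $z$.

*Smoothness.* Let $\tilde u=T_{\tau/2}\check T_{\tau/4}u$, so that $\tilde u-\|\cdot\|^2/\tau$ is concave. The function $\phi+2\|\cdot\|^2/\tau$ is convex, as a supremum of affine functions. Also,
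$$\phi(z)-\frac2\tau\|z\|^2=\max_y\Big\{\tilde u(y)-\frac{\|y\|^2}\tau-\frac{\|y-2z\|^2}\tau\Big\}$$
is concave, as a partial maximum of a jointly concave function. These two properties imply that $\phi$ is $C^1$ with a $(4/\tau)$-Lipschitz gradient.

*Interpolation.* On a quadratic with Hessian $\lambda^{-1}I$, the operators $T_s$ and $\check T_s$ keep the vertex and its value. They replace $\lambda$ by $\lambda+s$ and $\lambda-s$ respectively, provided the sign of $\lambda$ is unchanged. Starting from $\lambda=\pm\tau/2$, our three operations never change the sign and return to the initial value. They thus fix $q_k^\pm$. It follows that $q_k^-\le\phi\le q_k^+$, and hence $\nabla\phi(x_k)=\psi_k$.

*Gradient bound.* Let $g$ be bounded and locally Lipschitz, with $\|\nabla g(y)\|\le\|y\|/\lambda$ almost everywhere for some $\lambda>s$. The function $T_sg$ is semiconcave, hence locally Lipschitz. At a point $z$ of differentiability, its gradient is $e=(z-y)/s$, where $y$ is optimal. Comparing $y$ with $y+te$ as $t\downarrow0$ gives
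$$\lambda\|e\|\le\|y\|\le\|z\|+s\|e\|.$$
So $T_sg$ satisfies the same bound with $\lambda-s$ in place of $\lambda$, and so does $\check T_sg$. Three applications, starting from $\lambda=1$, prove the claim. ∎

The next lemma shows that $V$ can exceed $S$ substantially in only a few directions, whatever the weights of the loops.

**Lemma A.2 (Eigenvalue bound).** *Take $d=1$, finitely many loops with weights $\pi_C\ge0$, and $\epsilon_0>0$. Let*
$$S=\sum_C\pi_CS_C+\epsilon_0I,\qquad V=\sum_C\pi_CV_C.$$
*The eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$ of $S^{-1}V$ satisfy*
$$\sqrt{\lambda_j}\le1+\frac{24N\tau}{\delta j}.$$

*Proof.* Fix an integer $n\ge1$ and put $A=4(1+n\tau)/\delta$.

**Step 1 (oscillation).** Let $\Gamma$ consist of at most $2n$ consecutive pairs $I_i\cup J_i$, and let $y$ be scalar. By the Cauchy–Schwarz inequality, $y(\Gamma\setminus J)$ has measure at most
$$\int_{\Gamma\setminus J}|y'|\le\sqrt{2n\tau\,\mathcal E_\Gamma(y)/\delta}.$$
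The set $Y=y(\Gamma\cap J)$ satisfies
$$\frac{|Y|^2}4\le\int_Y|t|\,dt\le\int_{\Gamma\cap J}|yy'|\le\frac{\mathcal E_\Gamma(y)}{2\sqrt\delta}\le\frac{\mathcal E_\Gamma(y)}{2\delta}.$$
The two sets cover the interval $y(\Gamma)$, so
$$\big(\max_\Gamma y-\min_\Gamma y\big)^2\le A\,\mathcal E_\Gamma(y). \tag{6}$$
Below, for a loop $C$ and $\psi\in\mathbb R^N$, we apply (6) to the curve $y$ attaining $S_C(\psi)$.

**Step 2 (short loops).** Suppose that $C$ has fewer than $n$ indices. In the definition of $V_C$, choose for $e$ a value of $y$ of least modulus. Then $|J|e^2\le\int_Jy^2$, and (6) gives
$$V_C(\psi)\le(1+n\tau A)\,S_C(\psi).$$

**Step 3 (long loops).** Split each remaining loop into blocks $U$ of consecutive indices with $n\le|U|<2n$. Let $\bar\psi_U$ be the mean of $\psi$ over $U$. Summing over these loops only, define
$$D(\psi)=\sum_C\pi_C\sum_{k\in C}\psi_k^2,\qquad P(\psi)=\sum_C\pi_C\sum_{U\subset C}|U|\,\bar\psi_U^2,$$
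and let $S_{\rm long}$ and $V_{\rm long}$ be the corresponding weighted sums of $S_C$ and $V_C$. Since
$$\sum_{k\in U}\psi_k^2=|U|\bar\psi_U^2+\sum_{k\in U}(\psi_k-\bar\psi_U)^2,$$
inequality (6) yields $D\le P+2nA\,S_{\rm long}$.

The matrix $D$ is diagonal, and $P$ is positive semidefinite. Because the indices of a loop are distinct, $P_{kk}\le D_{kk}/n$. Coordinates with $D_{kk}=0$ occur in neither form. On the other coordinates, $D^{-1/2}PD^{-1/2}$ has trace at most $N/n$, so at most $2N/n$ of its eigenvalues exceed $1/2$.

Thus $P\le D/2$ on a subspace of $\mathbb R^N$ of codimension at most $2N/n$. On that subspace, choosing $e=0$ gives
$$V_{\rm long}\le\tau D\le4n\tau A\,S_{\rm long}.$$

**Step 4 (conclusion).** On the same subspace,
$$V\le(1+4n\tau A)S\le(1+8n\tau/\delta)^2S.$$
By the Courant–Fischer theorem, $\sqrt{\lambda_j}\le1+8n\tau/\delta$ whenever $j>2N/n$. Choose $n=\lfloor2N/j\rfloor+1\le3N/j$. ∎

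## Appendix B: Proofs of Sections 3 and 4

Replacing $f$ by $f/L$ and $h_{k,i}$ by $Lh_{k,i}$, we assume that $L=1$.

### B.1 Proof of Proposition 4.1

Set $\tau=8\ell\le\delta$ and $\sigma=(1-\delta)\ell\sin\theta$. Given $\xi=(x_0,\psi_0,\dots,\psi_{N-1})$, define
$$x_k=x_0-\sum_{i<k}h_{k,i}(\ell x_i+\sigma\psi_i),\qquad1\le k\le N. \tag{7}$$
Each $x_k$ is linear in $(x_0,\psi_0,\dots,\psi_{k-1})$. We write $x=(x_0,\dots,x_{N-1})$.

**Step 1 (a quadratic certificate).** Suppose that the entries of $\xi$ lie in $\mathbb R^{N+1}$ and satisfy the hypothesis of Lemma A.1. Let
$$f=\tfrac\ell2\|\cdot\|^2+\sigma(\phi-\phi(0)).$$
Its gradient is Lipschitz with constant $\ell+4\sigma/\tau\le1$. It satisfies (2) because $\tau\le\delta$. Hence $f\in\mathcal S_0$, and (7) is the run of the method on $f$. If $x_0=0$, the run stays at $0$ and $\xi=0$. Otherwise (H) gives $\|x_N\|<\varepsilon\|x_0\|$.

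For scalar $\xi$, consider the quadratic forms
$$Q_0(\xi)=x_N^2-\varepsilon^2x_0^2,\qquad Q_C(\xi)=(1-\delta)S_C(x)-V_C(\psi).$$
Every positive semidefinite matrix $G$ of size $N+1$ is the Gram matrix of $N+1$ vectors in $\mathbb R^{N+1}$. By the previous paragraph, no such $G$ of trace one satisfies both $\operatorname{tr}(Q_0G)\ge0$ and $\operatorname{tr}(Q_CG)\ge0$ for all $C$.

The set of these matrices is compact and convex, so finitely many of the inequalities are already incompatible. The minimax theorem then gives nonnegative weights for which $\pi_0Q_0+\sum_C\pi_CQ_C$ is negative definite. At $\xi=(1,0,\dots,0)$ all the $Q_C$ are nonnegative, so $\pi_0>0$. Normalize $\pi_0=1$, and define $S,V$ as in Lemma A.2 with $\epsilon_0$ small enough. Then
$$|x_N|^2+(1-\delta)S(x)\le\varepsilon^2|x_0|^2+V(\psi). \tag{8}$$
With the Hermitian extensions of the forms, (8) holds for all $\xi\in\mathbb C^{N+1}$.

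**Step 2 (singular values).** Let $\chi=\sqrt{1-\delta}/(1+\delta)\in[1-2\delta,1]$. For $|\omega|=1$, define a linear map and a Hilbert norm on $\mathbb C^{N+1}$ by
$$M_\omega\xi=\Big(\frac{\omega x_N}\varepsilon,\ \chi x\Big),\qquad\|\xi\|_*^2=\frac{\varepsilon^2|x_0|^2}{(1+\delta)^2}+S(\psi).$$
Inequality (8) reads
$$\|M_\omega\xi\|_*^2\le\frac{\varepsilon^2|x_0|^2+V(\psi)}{(1+\delta)^2}.$$
After sorting, the singular values of $M_\omega$ in this norm are therefore bounded by the numbers $1$ and $\sqrt{\lambda_j}/(1+\delta)$, $1\le j\le N$. With $\beta=24N\tau/\delta^2$, Lemma A.2 gives
$$\frac{\sqrt{\lambda_j}}{1+\delta}\le\frac{1+\delta\beta/j}{1+\delta}\le\max(1,\beta/j).$$

Weyl's inequality [22] states that the product of the $k$ largest eigenvalue moduli of a matrix is at most the product of its $k$ largest singular values. The eigenvalues $m_j$ of $M_\omega$ thus satisfy
$$\sum_j\log^+|m_j|\le\sum_{j\ge1}\log^+(\beta/j)\le\int_0^\beta\log(\beta/t)\,dt=\beta. \tag{9}$$

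**Step 3 (a determinant identity).** In $I-wM_\omega$, the diagonal block acting on $\psi$ is unit lower triangular. Eliminating it amounts to setting $x_0=1$ and solving $\psi=w\chi x$. In that case, (7) gives $x_N=p(\ell+\sigma\chi w)$. The Schur complement formula yields
$$\det(I-wM_\omega)=1-\frac{w\omega}\varepsilon\,p(\ell+\sigma\chi w).$$

Jensen's formula gives $\frac1{2\pi}\int_0^{2\pi}\log|1-e^{it}m|\,dt=\log^+|m|$. By (9), the mean of $\log|\det(I-wM_\omega)|$ over $|w|=1$ is at most $\beta$. Now average over $\omega$ and apply Jensen's formula again. The integrand is bounded above, so the integrals may be exchanged:
$$\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|p(\ell+\sigma\chi e^{it})|}\varepsilon\,dt\le\beta.$$

The radius $\sigma\chi$ lies between $(1-3\delta)\ell\sin\theta$ and $\ell\sin\theta$. At a point $z$ with $|z-\ell|\le(1-4\delta)\ell\sin\theta$, the Poisson kernel of this circle is at most $2/\delta$. Since $\log^+|p/\varepsilon|$ is nonnegative and subharmonic,
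$$\log^+|p(z)/\varepsilon|\le2\beta/\delta=384N\ell/\delta^3.\qquad∎$$

### B.2 Proof of Theorem 3.1

**(i)** We first show that (H) implies $\log(1/\varepsilon)\le C_aN\kappa^{-\nu}$.

**Step 1 (a harmonic barrier).** Let $\Theta=\pi-\theta$ and $\alpha=(1-\nu)/7$. Define
$$\Omega=\{re^{i\varphi}:\ 0<r<r_0,\ |\varphi|<\Theta+r^{2\alpha}\},\qquad H(w)=\operatorname{Re}(w^\nu-w^{\nu+\alpha}).$$
Here $r_0\le1/2$ is small, depends only on $a$, and satisfies $r_0^{2\alpha}<\theta$. With principal powers, $H$ is harmonic in $\Omega$ and continuous on $\overline\Omega$.

We have $\nu\Theta=\pi/2$ and $(\nu+\alpha)\Theta\in(\pi/2,\pi)$. Choose $\varphi_0\in(0,\Theta)$ and $c_1>0$ such that $\cos((\nu+\alpha)\varphi)\le-2c_1$ whenever $\big||\varphi|-\Theta\big|\le\varphi_0$. If $r_0^{2\alpha}\le\varphi_0$, then on $\overline\Omega$,
$$H(re^{i\varphi})\ge\begin{cases}r^{\nu+\alpha}(2c_1-r^\alpha)&\text{if }|\varphi|\ge\Theta-\varphi_0,\\ r^\nu\sin(\nu\varphi_0)-r^{\nu+\alpha}&\text{otherwise.}\end{cases}$$
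The first case uses $\cos(\nu\varphi)\ge-r^{2\alpha}$. For $r_0$ small enough, we obtain
$$H(w)\ge c_1|w|^{\nu+\alpha}\quad\text{on }\overline\Omega. \tag{10}$$

**Step 2 (boundary estimates).** Let $u(w)=\log|p(\ell_--w)/\varepsilon|$, which is subharmonic. Take $\kappa$ large enough that $\ell_-<\min(r_0,1/128)$.

On the two curved sides of $\Omega$, including the vertex, the point $z=\ell_--w$ equals $\ell_-+re^{\pm i\vartheta}$ with $\vartheta=\theta-r^{2\alpha}$. Put $\ell=\ell_-+r/\cos\vartheta$, so that
$$|z-\ell|=(\ell-\ell_-)\sin\vartheta.$$

- If $\ell\le2\ell_-$, then $|z-\ell|\le\frac12\ell\sin\theta$. Proposition 4.1 with $\delta=1/8$ gives $u(w)\le C_aN\ell_-$.
- If $\ell>2\ell_-$, then $\ell\le2r/a$. By concavity, $\sin\vartheta\le\sin\theta-ar^{2\alpha}\le(1-ar^{2\alpha})\sin\theta$. Take $\delta=ar^{2\alpha}/4$. For $r_0$ small, we have $\delta\le1/8$ and $\ell\le\delta/8$, because $2\alpha<1$. Proposition 4.1 gives $u(w)\le C_aNr^{1-6\alpha}=C_aNr^{\nu+\alpha}$.

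On the arc $|w|=r_0$, we have $|z|\le1$. Applying (H) to isotropic quadratics gives $|p|\le\varepsilon$ on $[1/2,1]$. By Bernstein's growth inequality, a polynomial of degree at most $N$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|+1)^N$ at any $t\in\mathbb C$. With $t=4z-3$, this gives $u(w)\le N\log15$.

**Step 3 (maximum principle).** These estimates and (10) give $u\le C_aN(H+\ell_-)$ on $\partial\Omega$, hence in $\Omega$. Evaluating at $w=\ell_-$ and using $p(0)=1$,
$$\log(1/\varepsilon)\le C_aN(\ell_-^\nu+\ell_-)\le C_a'N\kappa^{-\nu}.$$
Consequently (H) fails for $\varepsilon=\exp(-2C'_aN\kappa^{-\nu})$. There are then $f\in\mathcal S_0$ and $x_0\ne0$ with $\|x_N\|\ge\varepsilon\|x_0\|$. By (3), $f(x_N)\ge\frac{a^2}4\varepsilon^2f(x_0)$, which proves (i).

**(ii)** The function from (i) is radial, $f(x)=F(\|x\|)$, outside some ball. Choose a larger ball containing all the iterates. Beyond its radius, redefine $F$ as a $C^1$ function by repeating three phases:

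1. $F''=L$ on a long interval;
2. $F''=-L$ until $F'^2=2\mu F$;
3. $F''=\mu$ on a long interval.

Since $(F'^2-2\mu F)'=2F'(F''-\mu)$, the PL inequality is preserved and $F'$ stays positive. We have $|F''|\le L$ and $0<F'(t)/t\le L$, so the gradient remains $L$-Lipschitz. In the modified region it is a positive multiple of $x$, so (1) holds. The new function thus belongs to $\mathcal F$ and produces the same run.

If the first and third phases are successively long enough, $2F(t)/t^2$ has both $L$ and $\mu$ as limit points. Smoothness and the quadratic growth implied by PL give $\mu\le2f(x)/\|x\|^2\le L$ for all $x\neq0$. Hence $\mu_0=\mu$ and $L_0=L$. ∎

## Appendix C: Proof of Theorem 5.1

Take $x^*=0$ and let $\ell$ be a level of $f$. Since $r\le\eta/6$ and $\eta<1/8$, the function $c$ is holomorphic and nonzero on a neighborhood of the disc $|\zeta|\le1+r$. With $v=1-\zeta$, put
$$m(\zeta)=\frac{1-\zeta}{\gamma\,\zeta\,c(\zeta)}=\frac1\gamma\,\frac{v\,(v+\eta)^b}{1-v^2}.$$

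**Step 1 (frequency condition).** We claim that
$$|m(\zeta)+\ell|\ge\ell\sin\theta\qquad\text{for }0<|\zeta|\le1+r. \tag{11}$$
Suppose that (11) fails at some $\zeta$. Then $|\arg(-m)|<\theta$ and $4\mu\le\ell(1-\sin\theta)<|m|<2L$, so
$$\frac1{64\kappa}<|\gamma m|<\frac1{128}.$$
Let $t=|v|$. If $t\le2\eta$, then $|\gamma m|\le12\eta^{1+b}=1/(64\kappa)$. If $t\ge1/4$, then $|v+\eta|\ge1/8$ and $|1-v^2|=|\zeta||2-\zeta|\le4$, so $|\gamma m|\ge1/128$. We must therefore have $2\eta<t<1/4$.

By conjugation, assume that $\operatorname{Im}v\ge0$. From $|1-v|\le1+r$ we get $\operatorname{Re}v\ge(t^2-3r)/2$. Since $\arcsin$ is $2$-Lipschitz on $[-1/8,1/8]$,
$$0\le\arg v\le\frac\pi2-\arcsin\Big(\frac t2-\frac{3r}{2t}\Big)\le\frac\pi2-\arcsin\frac t2+\frac{3r}t.$$
Moreover, $\operatorname{Re}(v+\eta)\ge\eta-r\ge\frac34\eta$ and $|v+\eta|\le\frac32t$, so
$$0\le\arg(v+\eta)\le\frac\pi2-\frac\eta{2t}.$$
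Finally, $|\arg(1-v^2)|\le\arcsin t^2\le\arcsin(t/2)$. As $3r=b\eta/2$, the number $m$ has an argument in
$$\big[-\tfrac\pi2,\ (1+b)\tfrac\pi2\big]=\big[-\tfrac\pi2,\ \pi-\theta\big].$$
This contradicts $|\arg(-m)|<\theta$ and proves (11).

**Step 2 (small gain).** By (2), we can write $\nabla f(x_k)=\ell x_k+\ell\sin\theta\,\psi_k$ with $\|\psi_k\|\le\|x_k\|$. The formal series $X=\sum_kx_k\zeta^k$ and $\Psi=\sum_k\psi_k\zeta^k$ satisfy
$$X=\frac{x_0}{D}-W\Psi,\qquad D=1-\zeta+\gamma\ell\zeta c=\gamma\zeta c\,(m+\ell),\qquad W=\frac{\gamma\ell\sin\theta\,\zeta c}{D}.$$
By (11) and $D(0)=1$, the function $D$ has no zero in the closed disc. We have $W(0)=0$. On the circle $|\zeta|=1+r$, we have $|W|\le1$ and $|c|\ge1/4$, so
$$|D|\ge\frac{\gamma\ell\sin\theta}4\ge\frac{\sin\theta}{128\kappa}.$$

Let $E_n=\big(\sum_{k\le n}(1+r)^{2k}\|x_k\|^2\big)^{1/2}$, with $E_{-1}=0$. Since $W(0)=0$, the coefficients of $W\Psi$ up to order $n$ involve only $\psi_0,\dots,\psi_{n-1}$. Parseval's identity on the circle gives
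$$E_n\le\frac{128\kappa}{\sin\theta}\|x_0\|+E_{n-1}.$$
Summing over $n$, we conclude that
$$(1+r)^N\|x_N\|\le E_N\le\frac{128\kappa}{\sin\theta}(N+1)\|x_0\|.\qquad∎$$
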